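\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Dropout and Random Gradient Masking Can Reduce the Width Needed for Learning from Exponential to Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
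In large networks, dropout is asymptotically equivalent to Random Gradient Masking (RaM), which only skips the updates of randomly chosen units. The resulting updates are unbiased, so it is not clear why they should help. We prove that they can reduce the width needed for learning from exponential in the input dimension $d$ to a constant. We study two-layer networks with homogeneous polynomial units, where both layers are trained together by minibatch SGD with a constant step size and weight decay. For every keep rate $q<1$, dropout and RaM learn almost every Gaussian multi-index polynomial to any prescribed test error, using $O(d)$ samples, and a width and a number of steps that do not depend on $d$. Up to a known shift of the labels, the polynomials learned in this regime are exactly the staircases. Without masks, the same algorithm fails on a single-index target of this class. Even with exact population gradients, its test error stays bounded below at all times and at all widths up to $e^{cd}$. The mechanism is that a masked network keeps a fraction of its units at every position they have visited, and recruits them when they become useful.
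\end{abstract}

\section{Introduction}

Dropout switches off a random subset of units at each training step. It was proposed in~\cite{HSK} as a way to keep the units of a network from co-adapting. Most theoretical accounts of its benefits rest on its effect on the forward pass, which biases the gradient and thereby penalizes the model~\cite{WFWL,ABMS}.

\paragraph{Masking in large networks.}
This effect is absent at large scale. Chizat, Marion and Yesbay~\cite{CMY} for two-layer networks, and Maass and Chizat~\cite{MC} for ResNets, proved that at a fixed keep rate and step size, dropout has the same limit as \emph{Random Gradient Masking} (RaM). This method computes the ordinary gradient and applies it, rescaled, to a random subset of units. Since its updates are unbiased, the usual explanations seem to be lost, and \cite{MC} closes by asking why RaM improves test performance and whether it has a provable statistical benefit. We address the following form of this question:
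\begin{center}
\emph{Does skipping updates at random change which functions a network can learn?}
\end{center}

\paragraph{Contributions.}
We show that it does, for Gaussian multi-index models, the standard test case for feature learning. With any keep rate $q<1$, dropout and RaM learn every regular staircase polynomial from $O(d)$ samples at constant width (Theorem~\ref{thm:main}). This class contains almost every multi-index polynomial. The algorithm has no layer-wise phases, no separation of timescales and no resampling of parameters. We know of no earlier guarantee of this generality for simultaneous training at constant width.

We then show that the masks are responsible for this result. For $q=1$ it is false, already for a single-index target: all units collapse onto one feature, and neither exponential width nor exact gradients prevent this (Theorem~\ref{thm:lower}). The lower bound allows all step size schedules below a fixed threshold. In particular it covers the larger step that RaM gives to its active units, which is the explanation suggested in~\cite{CMY}.

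The mechanism is a general property of the masked limit dynamics (Theorem~\ref{thm:reservoir}). A unit can be masked many times in a row, so every position that units have once reached stays populated. If such a position later correlates with the residual, its small population grows exponentially. Training can therefore only stop at a residual that no past unit can reduce. The masks also act as controls, and we show that they steer units of both signs onto an open set of features, which forces the residual to be small. In this sense the prevention of co-adaptation survives in RaM.

\paragraph{Organization.}
Section~\ref{sec:setup} defines the training dynamics and the targets. Section~\ref{sec:main} states the learning guarantee, the lower bound, and the properties of the limit dynamics behind them. Section~\ref{sec:conclusion} discusses the scope of the results. The appendix contains the proofs.

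\subsection{Other related work}

\paragraph{Dropout and RaM.}
Generalization bounds for dropout are known for linear classifiers~\cite{WFWL}, through its penalty~\cite{ABMS}, and in the lazy regime~\cite{MA}. For masked updates, \cite{Joo} reports gains in language model training and identifies a curvature term in the expected one-step loss. The experiments of~\cite{Liu} indicate that dropout can reduce underfitting, which is the type of benefit proved here. Our mechanism resembles methods that reinitialize units on purpose to maintain plasticity~\cite{Doh}.

\paragraph{Learning multi-index models.}
The staircase property and the dimension-free limit that we use come from~\cite{ABM}, where generic Boolean staircases are learned from $O(d)$ samples by layer-wise training. For Gaussian inputs, \cite{DKL} identifies the directions that the first layer finds with batches of size $O(d)$. Guarantees for unknown link functions typically use layer-wise training, as in~\cite{ZWFL}, or tied weights and frozen biases~\cite{BBSS}. Training without such modifications has been analyzed at polynomial width for quartic single-index targets~\cite{MHD} and orthogonal multi-index targets~\cite{ZXDF}, and in part by formal asymptotics for general single-index targets~\cite{BMZ}.

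\paragraph{Global convergence of wide networks.}
Chizat and Bach~\cite{CB} proved that if the mean-field gradient flow of a homogeneous network converges, and its initialization covers all directions, then its limit is optimal. We adapt their escape argument. Their support condition fails in our setting, because in high dimension all the units start nearly orthogonal to the relevant subspace. We also prove convergence instead of assuming it. That early alignment of units can trap gradient flow was shown on a finite dataset in~\cite{BF}, and our lower bound is in the same spirit. Describing the support of a random dynamics by a control system is a classical idea~\cite{SV}.

\section{Setup}\label{sec:setup}

\subsection{Training dynamics with masks}

\paragraph{Data and network.}
The inputs are $x\sim\mathcal N(0,I_d)$ and the target $f^*$ depends on the projection of $x$ on an unknown subspace of fixed dimension $P\geq1$. All the algorithms below are rotation equivariant, so we take this subspace to be spanned by the first $P$ coordinates. We write $|\cdot|$ for Euclidean norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal N(0,I_d))$. Thus $\|f-f^*\|^2$ is the excess test loss of $f$.

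A unit has parameters $z=(a,w)\in\R\times\R^d$, and a network of width $N$ is
\begin{equation}\label{eq:net}
\hat f(x)=\frac1N\sum_{j=1}^N\phi(z^j,x),\qquad \phi(z,x)=a\,|w|\,\sigma\Big(\frac{w^\top x}{|w|}\Big).
\end{equation}
This parameterization gives any activation $\sigma$ the homogeneity of the ReLU; see~\cite{RNWL} for a similar one. At $w=0$ we set $\phi$ and its gradient to zero.

\begin{assumption}\label{ass}
Let $p\geq2$, and let $\cH$ be the space of polynomials of degree at most $p$ in $(x_1,\dots,x_P)$.
\begin{enumerate}
\item The activation is $\sigma=\sum_{i=0}^p\sigma_i\mathrm{He}_i/\sqrt{i!}$, where $\mathrm{He}_i$ are the Hermite polynomials and all $\sigma_i\neq0$.
\item The target $f^*$ belongs to $\cH$. The label noise $y-f^*(x)$ is independent of $x$ and has a fixed centered subgaussian law.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. For unit vectors $\theta,\theta'$ we have $\E[\sigma(\theta^\top x)\sigma(\theta'^\top x)]=K(\theta^\top\theta')$, where $K(t)=\sum_i\sigma_i^2t^i$.

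\paragraph{Masks.}
Let $q\in(0,1]$ be the keep rate. At step $k$, unit $j$ receives a mask $\xi_k^j$ equal to $1/q$ with probability $q$ and to $0$ otherwise. The units are split into $G$ groups of equal size. Masks are shared within a group, and independent across groups and steps. Standard dropout is the case $G=N$.

With $N=LM$, the network~\eqref{eq:net} is also a ResNet of depth $L$ and width $M$ in the scaling of~\cite{MC}, whose blocks read $x$ and write to a separate output coordinate. The independent, width-shared (stochastic depth) and depth-shared masks of that paper correspond to $G=LM$, $G=L$ and $G=M$.

\paragraph{SGD-Dropout and SGD-RaM dynamics.}
Fix a scale $\kappa>0$ and $A\in[0,1/2]$. We initialize $\hat Z_0^j=\kappa(\alpha_0^j,\theta_0^j)$, with all $\alpha_0^j\sim\mathrm{Unif}[-A,A]$ and $\theta_0^j\sim\mathrm{Unif}(\Sph^{d-1})$ independent. Let
\[
\hat f_k=\frac1N\sum_j\phi(\hat Z^j_k,\cdot),\qquad \hat f_k^\xi=\frac1N\sum_j\xi_k^j\phi(\hat Z^j_k,\cdot)
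\]
be the test-time predictor and the masked predictor. Given a step size $\tau$, a weight decay $\lambda$ and a fresh batch of $b$ samples, the update is
\begin{equation}\label{eq:sgd}
\hat Z_{k+1}^j=(1-\tau\lambda)\hat Z_k^j+\frac{\tau\xi_k^j}{b}\sum_{i=1}^b\big(y_{k,i}-\hat f^\bullet_k(x_{k,i})\big)\nabla_z\phi(\hat Z_k^j,x_{k,i}).
\end{equation}
SGD-Dropout uses $\hat f_k^\bullet=\hat f_k^\xi$ and SGD-RaM uses $\hat f^\bullet_k=\hat f_k$. For $q=1$ both are vanilla SGD.

\subsection{Staircase targets}

Let $h\in\cH$ and let $\theta$ be a unit vector whose first $P$ coordinates are $u$. Gaussian integration by parts gives
\[
\E[h(x)\sigma(\theta^\top x)]=V_h(u):=\sum_{i=0}^p\frac{\sigma_i}{\sqrt{i!}}\,\E[D^ih(x)][u^{\otimes i}].
\]
Since all $\sigma_i\ne0$, the map $h\mapsto V_h$ is a linear bijection from $\cH$ onto the polynomials of degree at most $p$ on $\R^P$. We write $V^*=V_{f^*}$ and $\ell=\nabla V^*(0)=\sigma_1\E[\nabla f^*]$.

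\begin{definition}\label{def:stair}
The target $f^*$ is a \emph{staircase} if no subspace $U\subsetneq\R^P$ satisfies $\nabla V^*(u)\in U$ for all $u\in U$. It is a \emph{regular staircase} if $\E[f^*]\neq0$ and no subspace $U\subsetneq\R^P$ containing $\ell$ satisfies $\nabla V^*(u)\in U$ for all \emph{unit} vectors $u\in U$.
\end{definition}

The first notion is a coordinate-free Gaussian form of the staircase property of~\cite{ABM,DKL}: the directions already found always reveal a new one. Both notions imply $\ell\neq0$, by taking $U=\{0\}$. Regularity is a mild additional requirement.

\begin{proposition}\label{prop:targets}
The following are regular staircases:
\begin{enumerate}
\item every staircase with nonzero mean that has $P=1$ or degree at most $3$;
\item the polynomial $1+x_1+x_1x_2+\dots+x_1\cdots x_P$, when $P\leq p$;
\item Lebesgue-almost every element of $\cH$;
\item for every staircase $f^*$, the function $f^*(x)+Q(x_0)$, where $x_0$ is an additional Gaussian coordinate and $Q$ is a suitable quadratic polynomial.
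\end{enumerate}
\end{proposition}

In the last item the learner can generate $x_0$, add $Q(x_0)$ to the labels, and subtract it from the trained network. This requires no knowledge of the hidden subspace.

\section{Main results}\label{sec:main}

\subsection{Learning at constant width with masks}

\begin{theorem}[Dropout and RaM learn regular staircases]\label{thm:main}
Let $f^*$ be a regular staircase, $q\in(0,1)$ and $\kappa>0$. For all but finitely many $A\in(0,1/2]$, there exist $c,C>0$ with the following property. For all $\lambda\in(0,c]$ and $\tau\in(0,c\lambda]$ there is $k_0$, and for all $k\geq k_0$ and $\delta\in(0,1)$ there is $C_1$, such that SGD-Dropout and SGD-RaM each satisfy
\[
\|\hat f_k-f^*\|\leq C\lambda\quad\text{with probability at least }1-\delta,
\]
whenever $\min\{d,\,G,\,b/d\}\geq C_1$. None of $c,C,k_0,C_1$ depends on $d$, $N$, $G$ or $b$.
\end{theorem}
\begin{proof}
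By Theorem~\ref{thm:limitlearns} below, the limit predictor satisfies $\|f_k-f^*\|\leq C\lambda$ for all large $k$. By Theorem~\ref{thm:finite}, $\|\hat f_k-f_k\|\leq\lambda$ with probability at least $1-\delta$ once $\min\{d,G,b/d\}$ is large enough.
\end{proof}

Three comments are in order.
\begin{itemize}
\item (Resources) Any fixed accuracy is reached with $O(1)$ units, $O(1)$ steps and $kb=O(d)$ samples. The keep rate can be arbitrarily close to $1$.
\item (The staircase property is necessary) Suppose that $\nabla V^*(U)\subset U$ for some $U\subsetneq\R^P$. By induction on~\eqref{eq:limit} and~\eqref{eq:Vk} below, $u_k\in U$ for all $k$, so $f_k$ depends only on the projection of $x$ on $U$. If $f^*$ depends on all $P$ directions, it is then not learned in this regime. Adding $Q(x_0)$ does not help, since $U\oplus\R e_0$ has the same property. With Proposition~\ref{prop:targets}, this characterizes the learnable targets up to the label shift.
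\item (Constants) We do not quantify $k_0$ and $C_1$. The proof uses mask sequences whose probability is exponentially small in $1/\tau$, so these constants can be very large.
\end{itemize}

\subsection{Failure up to exponential width without masks}

For the lower bound we allow schedules $(\tau_k)$ and $(b_k)$ in~\eqref{eq:sgd}. We assume that
\begin{equation}\label{eq:lowfreq}
2K'(1)<p\,K(1).
\end{equation}
This holds whenever $|\sigma_i|$ is strictly decreasing, for example for the Hermite truncations of $t\mapsto e^{t/2}$.

\begin{theorem}[Collapse of vanilla SGD]\label{thm:lower}
Assume~\eqref{eq:lowfreq}. There exist a regular staircase $f^*$ with $P=1$ and constants $c,C>0$ such that the following holds for $q=1$, all $d\geq C$, $\kappa\in(0,c]$, $A\in[0,1/2]$ and all step sizes $\tau_k\in(0,c]$.
\begin{enumerate}
\item With exact population gradients, $\lambda\in[0,1]$ and $N\leq e^{cd}$, it holds with probability at least $1-2e^{-cd}$ that
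\[\inf_{k\geq0}\|\hat f_k-f^*\|\geq c.\]
\item Let $n_d=\exp(d^{1/(4p)})$. With $\lambda\in(0,1]$, any batch sizes $b_k\geq Cd/\lambda^2$ and $N\leq n_d$, it holds with probability at least $1-C/n_d$ that $\min_{k\leq n_d}\|\hat f_k-f^*\|\geq c$.
\end{enumerate}
\end{theorem}

Multiplying $\kappa^2$, $\lambda$, $1/\tau$ and the labels by a common factor only rescales the dynamics. Hence every initialization scale has a target on which vanilla SGD fails.

\begin{corollary}[Separation]
Take $f^*$, $c$ and $\kappa$ as in Theorem~\ref{thm:lower}, any $q\in(0,1)$, and $A$ as in Theorem~\ref{thm:main}. For all $\varepsilon,\delta>0$ there are $\lambda,\tau,N,k,B$, independent of $d$, such that for large $d$ each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item SGD-Dropout and SGD-RaM with independent masks and $b=Bd$ reach $\|\hat f_k-f^*\|\leq\varepsilon$.
\item Vanilla SGD with the same hyperparameters has error at least $c$. This remains true with any larger batches, any step sizes up to $c$ (including $\tau/q$), and any width and number of steps up to $n_d$.
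\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\lambda$ and then $\tau$ small enough. Take $B$ large enough for both theorems.
\end{proof}

\subsection{The limit dynamics}

In the limit, only the first $P$ coordinates of $w$ and the length of the remaining part matter. We therefore take $z=(a,w)\in\R\times\R^{P+1}$ and write $\theta=w/|w|=(u,s)\in\Sph^P$. Let $\psi(z)\in\cH$ be the conditional expectation of $\phi(z,(x_1,\dots,x_{P+1}))$ given $x_1,\dots,x_P$, so that $\langle h,\psi(z)\rangle=a|w|V_h(u)$ for $h\in\cH$. We regard functions of $u$ as functions on $\Sph^P$.

Let $\theta_0=(0,1)$ and $Z_0=\kappa(\alpha_0,\theta_0)$ with $\alpha_0\sim\mathrm{Unif}[-A,A]$. Given independent masks $\xi_k$, define
\begin{equation}\label{eq:limit}
Z_{k+1}=(1-\tau\lambda)Z_k+\tau\xi_k\,D\psi(Z_k)^\top r_k,\qquad r_k=f^*-f_k,\qquad f_k=\E[\psi(Z_k)].
\end{equation}
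This is the RaM limit of~\cite{CMY,MC}, with weight decay, in dimension-free coordinates. We write $a_k,w_k,\theta_k,u_k$ for the quantities attached to $Z_k$. The correlation of a feature with the residual is
\begin{equation}\label{eq:Vk}
V_k(u):=V_{r_k}(u)=V^*(u)-\E\big[a_k|w_k|K(u_k^\top u)\big].
\end{equation}
In the next three statements, $\lambda\in(0,1]$ and $0<\tau\leq c\lambda$, where $c>0$ depends only on $\sigma,f^*,q,\kappa$.

\begin{theorem}[Convergence to the limit]\label{thm:finite}
For every $f^*\in\cH$, $q\in(0,1]$ and $k\geq0$, both SGD-Dropout and SGD-RaM satisfy $\|\hat f_k-f_k\|\to0$ in probability as $\min\{d,G,b/d\}\to\infty$.
\end{theorem}

\begin{theorem}[No past unit can improve the final predictor]\label{thm:reservoir}
For every $f^*\in\cH$ and $q\in(0,1)$, the sequence $f_k$ has a limit $f_\infty$. With $V_\infty=V_{f^*-f_\infty}$, it holds for \emph{every} $k\geq0$ that
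\[
\operatorname{sign}(a_k)\,V_\infty(\theta_k)\leq\lambda\quad\text{almost surely.}
\]
\end{theorem}

\begin{theorem}[Learning in the limit]\label{thm:limitlearns}
Let $f^*$ be a regular staircase and $q\in(0,1)$. For all but finitely many $A\in(0,1/2]$, there are $c',C>0$ depending only on $\sigma,f^*,q,\kappa,A$ such that $\|f_\infty-f^*\|\leq C\lambda$ whenever $\lambda\leq c'$.
\end{theorem}

Stationarity alone would give the inequality of Theorem~\ref{thm:reservoir} at the final positions of the units, which may reduce to a single point. The masks extend it to all past positions. To deduce Theorem~\ref{thm:limitlearns}, we show that there are many such positions. Since the residual changes over time, the position of a unit depends on \emph{when} it was updated. A Lie bracket computation shows that suitable timings reach an open set of features, with either sign of $a$. The polynomial $V_\infty$ is then small on an open set, and hence small everywhere.

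\section{Conclusion}\label{sec:conclusion}

Random masking, the one effect of dropout that remains at large scale, can decide whether a network learns. It lets simultaneous training fit all regular staircases at constant width, while vanilla training can fail at exponential width. Our results have a limited scope, which suggests three questions.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold for the ReLU, or for ResNets whose blocks read each other's outputs? Our convergence proof uses analytic units, a finite-dimensional predictor space and weight decay.
\item How large must the width be as a function of $q$, $\tau$ and the accuracy? A quantitative answer would say when this mechanism matters at practical sizes.
\item Can other sources of diversity replace the masks? Theorem~\ref{thm:lower} does not cover large steps, small batches, or initializations that are large relative to the target.
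\end{itemize}

\appendix

\section{Proofs of Theorems~\ref{thm:finite}, \ref{thm:reservoir} and~\ref{thm:limitlearns}}

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\sigma,f^*,q,\kappa$ and the noise law.

\subsection{Properties of the units}

Write $\alpha=a/|w|$ and $\theta=w/|w|$, and let $\cC=\{(a,w):w\neq0,\ |a|\leq|w|\}$. We have
\begin{equation}\label{eq:grad}
\nabla_z\phi(z,x)=\big(|w|\sigma(\theta^\top x),\;a\,\Sigma(\theta,x)\big),\qquad \Sigma(\theta,x)=\sigma(\theta^\top x)\theta+\sigma'(\theta^\top x)(I-\theta\theta^\top)x.
\end{equation}
Hence the gradient terms in~\eqref{eq:sgd} and~\eqref{eq:limit} have the form $(|w|v,\,a(v\theta+g))$ with $v\in\R$ and $g\perp\theta$. In~\eqref{eq:limit}, $v=V_k(\theta)$ and $g=\nabla_SV_k(\theta)$, where $\nabla_S$ is the gradient on the sphere. With $\eta=\tau\xi/(1-\tau\lambda)$, one step reads
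\begin{equation}\label{eq:polar}
a^+=(1-\tau\lambda)|w|(\alpha+\eta v),\qquad w^+=(1-\tau\lambda)|w|\big((1+\eta\alpha v)\theta+\eta\alpha g\big).
\end{equation}
Since $(1+\eta\alpha v)^2-(\alpha+\eta v)^2=(1-\alpha^2)(1-\eta^2v^2)$, the step preserves $\cC$ when $|\eta v|<1$. On $\cC$, for bounded $v,g$ and small $\tau$, it gives
\begin{gather}
\theta^+=\frac{\theta+\beta g}{|\theta+\beta g|}\quad\text{with}\quad\beta=\frac{\eta\alpha}{1+\eta\alpha v},\label{eq:theta}\\
(\alpha^+,\theta^+)=(\alpha,\theta)+\tau\xi\big((1-\alpha^2)v,\ \alpha g\big)+O(\tau^2).\label{eq:euler}
\end{gather}
A masked step leaves $(\alpha,\theta)$ exactly unchanged.

\begin{lemma}\label{lem:reg}
View $\phi$ as a map $z\mapsto\phi(z)\in L^2$. There is $C$ depending only on $\sigma$ such that, for all $z\in\cC$ and all $z'$,
\begin{gather*}
\|\phi(z')\|\leq C|z'|^2,\qquad\|D\phi(z')\|\leq C|z'|,\qquad \|D\phi(z')-D\phi(z)\|\leq C|z'-z|,\\
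\|\phi(z')-\phi(z)-D\phi(z)(z'-z)\|\leq C|z'-z|^2.
\end{gather*}
Derivatives are measured in operator norm. The same bounds hold for $\psi$.
\end{lemma}
\begin{proof}
The first two bounds follow from~\eqref{eq:net} and~\eqref{eq:grad}. They imply the other two when $|z'-z|\geq|z|/10$. Otherwise the segment $[z,z']$ lies in $\{w\ne0,\ |a|\leq2|w|\}$, and it suffices to bound $D^2\phi$ there. A second directional derivative involves at most three directions of $\R^d$ and is $0$-homogeneous. By rotation invariance, it is bounded by its maximum over a compact set in dimension $d=3$. Finally, $\psi$ is an orthogonal projection of $\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reservoir}}\label{app:reservoir}

\paragraph{Step 1: A Lyapunov function.}
This step also holds for $q=1$. The weight decay is not masked, and we compensate for this by changing its value slightly. Let $\gamma_\xi=1-\tau\lambda+\tau\lambda'\xi$. Then $\E[\gamma_\xi^2]\geq1$ for $\lambda'=\lambda$, and $\E[\gamma_\xi^2]=1-\tau\lambda+\tau^2\lambda^2/(4q)\leq1$ for $\lambda'=\lambda/2$. Fix $\lambda'\in[\lambda/2,\lambda]$ such that $\E[\gamma_\xi^2]=1$, and define
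\[
F_k=\tfrac12\|r_k\|^2+\tfrac{\lambda'}2\E|Z_k|^2,\qquad J_k(z)=\langle r_k,\psi(z)\rangle-\tfrac{\lambda'}2|z|^2,\qquad\Gamma_k^2=\E|\nabla J_k(Z_k)|^2.
\]
The update~\eqref{eq:limit} is $Z_{k+1}=\gamma_{\xi_k}Z_k+\tau\xi_k\nabla J_k(Z_k)$. Therefore, for every positively $2$-homogeneous map $\chi$ that is continuous on $\cC$,
\begin{equation}\label{eq:tilt}
\E\chi(Z_{k+1})-\E\chi(Z_k)=q'\,\E\big[\chi\big(Z_k+\eta'\nabla J_k(Z_k)\big)-\chi(Z_k)\big],
\end{equation}
where $q'=q\gamma_{1/q}^2\leq1$ and $\eta'=\tau/(q\gamma_{1/q})\leq\tau/q$.

Suppose by induction that $Z_k\in\cC$ and $F_k\leq F_0\leq C$. Then $\|r_k\|\leq C$, $\E|Z_k|^2\leq C/\lambda$ and $|\nabla J_k(z)|\leq C|z|$. In particular $Z_{k+1}\in\cC$ by~\eqref{eq:polar}. Applying~\eqref{eq:tilt} to $J_k$ and to $\psi$, Lemma~\ref{lem:reg} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:df}
\E J_k(Z_{k+1})-\E J_k(Z_k)\geq q'\eta'(1-C\eta')\Gamma_k^2,\qquad\|f_{k+1}-f_k\|\leq Cq'\eta'\lambda^{-1/2}\Gamma_k.
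\end{equation}
Expanding the square in $F_{k+1}$ and using $\tau\leq c\lambda$, we obtain
\begin{equation}\label{eq:descent}
F_k-F_{k+1}=\E J_k(Z_{k+1})-\E J_k(Z_k)-\tfrac12\|f_{k+1}-f_k\|^2\geq\tfrac12q'\eta'\Gamma_k^2.
\end{equation}
This closes the induction, and $F_k$ decreases to a limit $F_\infty$.

\paragraph{Step 2: Convergence of the predictor.}
In this step the constants may also depend on $\lambda$ and $\tau$. We reduce the problem to a network of fixed finite width. The map $T(z)=(\psi(z),D\psi(z)D\psi(z)^\top,|z|^2)$ is $2$-homogeneous, with values in a space of finite dimension $n$. By Euler's identity,
\[
|\nabla J_k(z)|^2=\langle r_k,D\psi(z)D\psi(z)^\top r_k\rangle-4\lambda'\langle r_k,\psi(z)\rangle+\lambda'^2|z|^2,
\]
which is linear in $T(z)$. The set $\cC_1$ of unit vectors of $\cC$ is compact. By Carath\'eodory's theorem, we can write $\E T(Z_k)=\sum_{i=0}^n\rho_i^2T(\omega_i)$ with $\omega_i\in\cC_1$ and $\sum_i\rho_i^2=\E|Z_k|^2\leq C$. Consider
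\[
\mathcal F(\rho,\omega)=\tfrac12\Big\|f^*-\sum_i\rho_i^2\psi(\omega_i)\Big\|^2+\tfrac{\lambda'}2\sum_i\rho_i^2.
\]
This function does not depend on $k$. It is real analytic on the manifold where $\rho_i\in\R$ and the $\omega_i$ are unit vectors with nonzero $w$ component. At the point just constructed,
\[
\mathcal F=F_k,\qquad|\nabla\mathcal F|^2\leq\sum_i(\rho_i^2+\rho_i^4)|\nabla J_k(\omega_i)|^2\leq C\,\Gamma_k^2.
\]
All these points lie in one compact set. On a compact set, the \L ojasiewicz inequality~\cite{Loj} provides $\vartheta\in(0,1)$ and $C$ such that $|\mathcal F-F_\infty|^\vartheta\leq C|\nabla\mathcal F|$ wherever $|\mathcal F-F_\infty|$ is small enough. Hence $(F_k-F_\infty)^\vartheta\leq C\Gamma_k$ for large $k$.

We conclude as in~\cite{AMA}. If $F_k=F_\infty$ for some $k$, then $\Gamma_k$ vanishes from that step on. Otherwise, concavity and~\eqref{eq:descent} give, for large $k$,
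\[
(F_k-F_\infty)^{1-\vartheta}-(F_{k+1}-F_\infty)^{1-\vartheta}\geq(1-\vartheta)\frac{F_k-F_{k+1}}{(F_k-F_\infty)^\vartheta}\geq c\,\Gamma_k.
\]
Thus $\sum_k\Gamma_k<\infty$, and $f_k$ converges by~\eqref{eq:df}. In particular $V_k\to V_\infty$ in $C^1(\Sph^P)$.

\paragraph{Step 3: A trapping region.}
By the symmetry $(a,f^*)\mapsto(-a,-f^*)$, it suffices to treat positive signs. Suppose that for some $k_*$ the event $\{a_{k_*}>0,\ V_\infty(\theta_{k_*})>\lambda\}$ has positive probability. By Sard's theorem there is a regular value $\nu>\lambda$ of $V_\infty$ on $\Sph^P$ such that $\P(Z_{k_*}\in\mathcal T)>0$, where
\[
\mathcal T=\{z\in\cC:\ a>0,\ V_\infty(\theta)\geq\nu\}.
\]
Choose $0<\epsilon\leq\min\{1,(\nu-\lambda)/2\}$ such that $|\nabla_SV_\infty|\geq\epsilon$ on $\{\nu\leq V_\infty\leq\nu+\epsilon\}$. Then choose $k_1\geq k_*$ such that $|V_k-V_\infty|\leq\epsilon$ and $|\nabla_SV_k-\nabla_SV_\infty|\leq\epsilon$ everywhere, for all $k\geq k_1$.

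We claim that every step $k\geq k_1$ preserves $\mathcal T$. On $\mathcal T$ we have $V_k>0$, so $a^+>0$ and $0\leq\beta\leq2\tau/q$. The $C^2$ norm of $V_\infty$ is bounded independently of $\lambda$ and $\tau$ by Step 1. Since $\tau\leq c$, a Taylor expansion in~\eqref{eq:theta} gives
\begin{align*}
V_\infty(\theta^+)-V_\infty(\theta)&\geq\beta\,\nabla_SV_\infty^\top\nabla_SV_k-\tfrac\beta2|\nabla_SV_k|^2\\
&=\tfrac\beta2\big(|\nabla_SV_\infty|^2-|\nabla_SV_\infty-\nabla_SV_k|^2\big).
\end{align*}
The right-hand side is nonnegative if $V_\infty(\theta)\leq\nu+\epsilon$, and at least $-\epsilon$ in all cases. This proves the claim.

\paragraph{Step 4: Conclusion.}
Let $\Omega$ be the event that $Z_{k_*}\in\mathcal T$ and $\xi_k=0$ for $k_*\leq k<k_1$. It has positive probability because $q<1$. Masked steps preserve $\mathcal T$, so on $\Omega$ we have $Z_k\in\mathcal T$ for all $k\geq k_*$. By~\eqref{eq:polar}, on $\Omega$ and for $k\geq k_1$,
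\[
a_{k+1}+|w_{k+1}|\geq\big(1-\tau\lambda+\tau\xi_k(\nu-\epsilon)\big)(a_k+|w_k|).
\]
The mask $\xi_k$ has mean one and is independent of the past. So $\E[(a_k+|w_k|)1_\Omega]$ is multiplied by at least $1+\tau(\nu-\lambda)/2$ at each step. This contradicts $\sup_k\E|Z_k|^2<\infty$. \qed

\subsection{The masks as controls}

Let $\Sph^P_+=\{\theta\in\Sph^P:s>0\}$, $\cM=(-1,1)\times\Sph_+^P$ and $o=(0,\theta_0)\in\cM$. In view of~\eqref{eq:euler}, we associate with a polynomial $V$ on $\R^P$ the vector field
\[
X_V(\alpha,\theta)=\big((1-\alpha^2)V(\theta),\ \alpha\nabla_SV(\theta)\big).
\]
A family of vector fields has \emph{full rank} at a point if the Lie algebra it generates spans the tangent space there. We use two classical results.
\begin{itemize}
\item Nagano~\cite{Nag}: a Lie algebra of analytic vector fields partitions the manifold into immersed submanifolds, called leaves, whose tangent space at each point is the set of values of the algebra at that point.
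\item Krener~\cite{Kre}: if a family of smooth vector fields has full rank at a point, then the set reachable from it, by following finitely many fields of the family forward in time, has interior points arbitrarily close to it.
\end{itemize}

\begin{lemma}\label{lem:rank}
If $f^*$ is a regular staircase, then $\{X_1,X_{\ell^\top u},X_{V^*}\}$ has full rank at $o$.
\end{lemma}
\begin{proof}
We first work on $\Sph_+^P$, in the chart $\omega=u/s\in\R^P$. With $[\omega]=\sqrt{1+|\omega|^2}$, the field $\nabla_SV$ becomes $[\omega]\nabla V(\omega/[\omega])$. Let $\cD(\omega)$ be the set of values at $\omega$ of the Lie algebra generated by $\nabla_S(\ell^\top u)$ and $\nabla_SV^*$. Let $U=\bigcap_\omega\cD(\omega)$. This subspace contains $\ell$.

We enlarge $U$ by a limiting argument in the spirit of~\cite{JK}. Let $e\in U$ be a unit vector. The constant field $e$ is tangent to every leaf, so it has a local flow on each leaf, which must be the translation by $te$. Translations have identity differential. Hence $t\mapsto\cD(\omega+te)$ is locally constant, and so constant. It follows that
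\[
\nabla V^*\Big(\frac{\omega+te}{[\omega+te]}\Big)\in\cD(\omega)\qquad\text{for all }\omega\text{ and }t.
\]
Letting $t\to\infty$ gives $\nabla V^*(e)\in U$. By Definition~\ref{def:stair}, $U=\R^P$.

On $\cM$ we have $X_1=(1-\alpha^2)\partial_\alpha$ and $[X_1,X_V]=(0,(1-\alpha^2)\nabla_SV)$. Fields of the latter form have no $\alpha$ component, so on $\{\alpha=0\}$ their brackets are those of the fields $\nabla_SV$. They span the $\theta$ directions at $o$, and $X_1$ gives the remaining direction.
\end{proof}

Now consider the gradient flow without masks or weight decay,
\begin{equation}\label{eq:flow}
\dot z_t=D\psi(z_t)^\top\big(f^*-\E\psi(z_t)\big),\qquad z_0=\kappa(A\upsilon,\theta_0),\qquad\upsilon\sim\mathrm{Unif}[-1,1].
\end{equation}
This is a smooth ODE on an open subset of $C([-1,1];\R^{P+2})$. It has a solution with values in $\cC$ on some interval $(-t_0,t_0)$. Let $W_t=V_{f^*-\E\psi(z_t)}$. For small $\tau$ and $\lambda$, a unit with prescribed masks will approximately solve
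\begin{equation}\label{eq:control}
(\dot\alpha,\dot\theta)=\xi(t)X_{W_t}(\alpha,\theta),\qquad\xi(t)\in\{0,1/q\}\text{ piecewise constant}.
\end{equation}

\begin{lemma}[Both signs reach an open set]\label{lem:control}
Let $f^*$ be a regular staircase. For all but finitely many $A\in(0,1/2]$, there exist $\alpha_*\in(-A,A)$, $t_1\in(0,t_0)$, $\bar\alpha>0$ and a nonempty open set $O\subset\Sph_+^P$ such that~\eqref{eq:control} can be steered from $(\alpha_*,\theta_0)$ at time $0$ to each point of $\{-\bar\alpha,\bar\alpha\}\times O$ at time $t_1$.
\end{lemma}
\begin{proof}
We have $V^*(0)=\sigma_0\E[f^*]\neq0$, and by symmetry we may assume $V^*(0)>0$. Let $W^{(i)}=\partial_t^iW_t|_{t=0}$.

\emph{The case $A=0$.} Here~\eqref{eq:flow} is a finite-dimensional analytic ODE, so the span $\mathcal W$ of the $W^{(i)}$ contains $W_t$ for all small $t$. We have
\[
W_t(u)=V^*(u)-a_t|w_t|K(u_t^\top u),\qquad a_t=\kappa V^*(0)t+O(t^2),\qquad u_t=\tfrac12V^*(0)t^2\ell+O(t^3).
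\]
So $\mathcal W$ contains $W_0=V^*$, and $K(u_t^\top u)$ for small $t>0$. Since $\mathcal W$ is closed, it contains the constant $K(0)=\sigma_0^2$, and then also
\[\lim_{t\to0}t^{-2}\big(K(u_t^\top u)-\sigma_0^2\big)=\tfrac12\sigma_1^2V^*(0)\,\ell^\top u.\]
By Lemma~\ref{lem:rank}, the family $\{X_{W^{(i)}}\}_{i\geq0}$ has full rank at $o$.

\emph{General $A$.} Since $\psi$ is linear in $a$, all its derivatives at $z_0$ are affine in $A\upsilon$. Differentiating~\eqref{eq:flow} repeatedly shows that each $\partial_t^iz_t|_{t=0}$ is polynomial in $(A,\upsilon)$, and each $W^{(i)}$ is polynomial in $A$. Choose $P+1$ iterated brackets of the $X_{W^{(i)}}$ that are independent at $o$ for $A=0$. Their determinant is a nonzero polynomial in $A$. We fix $A>0$ outside its zeros.

\emph{Reachable points.} On $(-t_0,t_0)\times\cM$, the system~\eqref{eq:control} switches between $Y_0=\partial_t$ and $Y_1=\partial_t+q^{-1}X_{W_t}$. Their Lie algebra contains $\partial_t$ and all $X_{\partial_t^iW_t}$. Hence it has full rank at $(0,o)$, and so in a neighborhood of this point.

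The $\alpha$ component of $Y_1$ is positive at $(0,o)$. Take $\alpha_*\in(-A,0)$ so close to $0$ that the rank is full at $(0,\alpha_*,\theta_0)$ and the trajectory of $Y_1$ from this point enters $\{\alpha>0\}$. The trajectories from nearby points do the same. By Krener's theorem, one of these nearby points has $\alpha<0$ and is interior to the reachable set. The forward flow of $Y_1$ is a local diffeomorphism that preserves reachability, so it maps interior points to interior points. Following it, we find an interior point with $\alpha=0$. A neighborhood of that point contains a set $\{t_1\}\times\{\pm\bar\alpha\}\times O$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limitlearns}}

Fix $A$ as in Lemma~\ref{lem:control}. Constants may now depend on $A$.

\paragraph{Step 1: Finitely many test features.}
If $V_h$ vanishes on $O$, then $h=0$. Since $\cH$ is finite-dimensional, there are $\theta^1,\dots,\theta^n\in O$ and $C_0,\varrho>0$ such that, for all $h\in\cH$,
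\begin{equation}\label{eq:test}
\|h\|\leq C_0\max_i|V_h(\theta^i)|,\qquad|V_h(\theta)-V_h(\theta^i)|\leq\frac{\|h\|}{2C_0}\quad\text{if }|\theta-\theta^i|\leq\varrho.
\end{equation}
Fix $2n$ controls that steer~\eqref{eq:control} to the points $(\pm\bar\alpha,\theta^i)$.

\paragraph{Step 2: Small steps.}
Couple~\eqref{eq:limit} and~\eqref{eq:flow} by $Z_0=z_0$, and let $e_k=\E|Z_k-z_{k\tau}|^2$. Since $\|r_k\|\leq C$, both processes are surely bounded up to time $t_1$. The difference of their increments is
\[
\tau\big(D\psi(Z_k)^\top r_k-\dot z_{k\tau}\big)-\tau\lambda Z_k+\tau(\xi_k-1)D\psi(Z_k)^\top r_k+O(\tau^2).
\]
By Lemma~\ref{lem:reg}, the first term has mean square at most $C\tau^2e_k$. The third is $O(\tau)$ and is centered given the past. Thus $e_{k+1}\leq(1+C\tau)e_k+C\tau(\tau+\lambda^2)$, and Gr\"onwall's lemma gives
\[
\max_{k\tau\leq t_1}\|V_k-W_{k\tau}\|_{C^1}\leq C(\sqrt\tau+\lambda).
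\]

Let $k_1=\lfloor t_1/\tau\rfloor$. For one of the fixed controls $\xi(\cdot)$, consider the event that $|\alpha_0-\alpha_*|\leq\epsilon$ and $\xi_k=\xi(k\tau)$ for all $k<k_1$. It has positive probability. On this event, \eqref{eq:euler} is a perturbed Euler scheme for~\eqref{eq:control}. The control has finitely many switches, so the error at step $k_1$ is at most $C(\epsilon+\sqrt\tau+\lambda)$. For small $\epsilon$ and $\lambda\leq c'$, this is less than $\min\{\bar\alpha,\varrho\}$. Hence, for each $i$ and each sign, there is positive probability that $a_{k_1}$ has this sign and $|\theta_{k_1}-\theta^i|\leq\varrho$.

\paragraph{Step 3: Conclusion.}
Let $r=f^*-f_\infty$. Theorem~\ref{thm:reservoir}, applied with both signs, and~\eqref{eq:test} give $|V_r(\theta^i)|\leq\lambda+\|r\|/(2C_0)$ for all $i$. Hence $\|r\|\leq C_0\lambda+\|r\|/2$, that is, $\|r\|\leq2C_0\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

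We use a coupling of the same type as in~\cite{ABM,CMY,MC}. Constants may depend on $k$.

\paragraph{Step 1: Set-up.}
Let $e^j$ be the normalized projection of $\theta_0^j$ on the last $d-P$ coordinates. Let $\iota_j:\R^{P+2}\to\R^{d+1}$ be the linear isometry that keeps $a$ and the first $P$ coordinates of $w$, and sends the last basis vector to $e^j$. Let $Z_k^j$ be the copy of~\eqref{eq:limit} driven by $\alpha_0^j$ and $(\xi_k^j)_k$. These copies are bounded, lie in $\cC$ by Step 1 of Appendix~\ref{app:reservoir}, and are independent of $(e^j)_j$. We prove by induction that
\[
\Delta_k^2:=\frac1N\sum_j|\hat Z_k^j-\iota_jZ_k^j|^2\to0\quad\text{in probability.}
\]
Initially, $\E\Delta_0^2\leq C/d$.

\paragraph{Step 2: The predictors.}
Let $\bar f_k=\frac1N\sum_j\xi_k^j\phi(\iota_jZ_k^j)$. Dropping the index $k$, we have
\[
\langle\phi(\iota_iZ^i),\phi(\iota_jZ^j)\rangle=a^i|w^i|\,a^j|w^j|\,K\big(u^{i\top}u^j+s^is^j\,e^{i\top}e^j\big)=\langle\psi(Z^i),\psi(Z^j)\rangle+O(|e^{i\top}e^j|).
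\]
Units in different groups are independent, and a fraction $1/G$ of the pairs share a group. Also $\E\langle\bar f_k,f_k\rangle=\|f_k\|^2$. Therefore $\E\|\bar f_k-f_k\|^2\leq C(G^{-1}+d^{-1/2})$. By Lemma~\ref{lem:reg}, $\|\hat f_k^\xi-\bar f_k\|\leq C\Delta_k(1+\Delta_k)$. The same bounds hold without the factors $\xi_k^j$. So $\Delta_k\to0$ implies that both $\hat f_k^\xi$ and $\hat f_k$ converge to $f_k$ in probability.

\paragraph{Step 3: The updates.}
Condition on the past and on the current masks. The minibatch gradient of unit $j$ has mean $D\phi(\hat Z_k^j)^\top(f^*-\hat f_k^\bullet)$. The function $z\mapsto\langle r_k,\phi(z)\rangle$ depends on the last $d-P$ coordinates of $w$ only through their norm, so $D\phi(\iota_jZ_k^j)^\top r_k=\iota_jD\psi(Z_k^j)^\top r_k$. By Lemma~\ref{lem:reg}, the mean differs from this vector by at most
\[C|\hat Z_k^j-\iota_jZ_k^j|+C|\hat Z_k^j|\,\|\hat f^\bullet_k-f_k\|.\]
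By~\eqref{eq:grad} and Gaussian hypercontractivity, the total variance of the minibatch gradient is at most $C(1+\|\hat f_k^\bullet\|^2)|\hat Z_k^j|^2d/b$. Averaging over $j$ and applying Markov's inequality conditionally, we get $\Delta_{k+1}\to0$ in probability. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Here constants depend only on $\sigma$ and the noise law. Let $e$ be the first basis vector and $u=e^\top\theta$.

\paragraph{Step 1: The target.}
We define $f^*$ through $V(u):=V^*(u)=\epsilon_0+\epsilon_1u+u^p$. For $\epsilon_0,\epsilon_1>0$ it is a regular staircase. By~\eqref{eq:lowfreq}, we can fix $\epsilon_0>0$ such that $V'(1)K(1)>2V(1)K'(1)$ for all small $\epsilon_1$. Consider the ODE
\begin{equation}\label{eq:early}
\dot\alpha=(1-\alpha^2)V(u),\qquad\dot u=\alpha(1-u^2)V'(u),\qquad u(0)=0,\quad|\alpha(0)|\leq1/2.
\end{equation}
For $\epsilon_1=0$ we have $u\equiv0$, and there is $T_0$ with $\alpha(T_0)\geq1/2$ for all these initial conditions. By continuity we can fix a small $\epsilon_1>0$ such that $\alpha(T_0)>0$ and $V(u(T_0))>0$ for all of them. A trajectory cannot reach a zero of $V'$, so $u$ stays in the component of $\{V'>0\}$ that contains $[0,1]$. After $T_0$, the quantities $u$, $V(u)$ and $\alpha$ therefore increase, and $(\alpha,u)\to(1,1)$. The convergence is uniform in $\alpha(0)$ by Dini's theorem.

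Fix $\bar m>V(1)/K(1)$ such that $\gamma:=V'(1)-2\bar mK'(1)>0$. Since $V$ is not proportional to $K$, the distance $d_*$ from $f^*$ to the line $\R\,\sigma(x_1)$ is positive.

\paragraph{Step 2: Set-up.}
We index units by subscripts. Let $m_j=a_j|w_j|/N$, so that $\hat f=\sum_jm_j\sigma(\theta_j^\top x)$. The correlation of a feature with the residual is
\[
R(\theta)=V(e^\top\theta)-\sum_im_iK(\theta_i^\top\theta).
\]
Each unit follows~\eqref{eq:polar} with $\xi=1$ and some $v_j,g_j$. In Steps 3 and 4 we assume that $|u_j|\leq c$ at initialization, and that at all the steps considered
\begin{equation}\label{eq:err}
|v_j-R(\theta_j)|\leq\delta,\qquad|g_j-\nabla_SR(\theta_j)|\leq\delta,\qquad\text{where }\delta=c\lambda.
\end{equation}
We first choose a small radius $\rho$, then a time $T$, and finally $c$. The constants $C$ in Steps 3 and 4 do not depend on these choices.

\paragraph{Step 3: Alignment.}
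Choose $T$ such that all solutions of~\eqref{eq:early} satisfy $\alpha\geq7/8$, $u>0$ and $\sqrt{1-u^2}\leq\rho/2$ for $t\geq T$. Let $t_k=\sum_{i<k}\tau_i$. As long as $\sum_j|m_j|\leq1$, the quantities $v_j,g_j$ are bounded, and $|z_j|\leq2\kappa e^{Ct_k}$. So, for small $c$, we have $\sum_j|m_j|\leq Cc^2e^{CT}$ whenever $t_k\leq T+1$. In particular $\|\hat f_k\|\leq d_*/2$ at these steps.

By~\eqref{eq:euler}, each $(\alpha_j,u_j)$ then follows an Euler scheme for~\eqref{eq:early} whose error up to time $T+1$ tends to $0$ with $c$. Let $\theta_j^\perp=\theta_j-u_je$, and let $k_1$ be the first step with $t_{k_1}\geq T$, if there is one. For small $c$, at this step
\[
\alpha_j\geq3/4,\qquad u_j>0,\qquad|\theta_j^\perp|\leq\rho\quad\text{for all }j,\qquad K(1)\sum_jm_j\leq1/2.
\]

\paragraph{Step 4: The units stay collapsed.}
Let $m=\sum_jm_j$, $\rho_k=\max_j|\theta_j^\perp|$ and $D_k=mK(1)-V(1)+\lambda/2$, all at step $k$. Note that $D_{k_1}\leq0$. We prove by induction that for $k\geq k_1$,
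\begin{equation}\label{eq:trap}
\alpha_j\in[1/2,1],\qquad u_j>0,\qquad\rho_k\leq2\rho,\qquad m\leq\bar m.
\end{equation}
Assume this up to step $k$, and write $\tau=\tau_k$ and $E_k=\rho_k+\delta$. Then $v_j=\lambda/2-D_k+O(E_k)$ and $|g_j|\leq CE_k$. The conditions $\alpha_j\leq1$ and $u_j>0$ persist by~\eqref{eq:polar}. We check the others in turn.

\emph{Directions.} Since $u_j$ and $\theta_i^\top\theta_j$ equal $1+O(\rho_k^2)$, the component of $\nabla_SR(\theta_j)$ orthogonal to $e$ is
\[
-\big(V'(1)-mK'(1)\big)\theta_j^\perp-K'(1)\sum_im_i\theta_i^\perp+O(\rho_k^3).
\]
In~\eqref{eq:theta} the denominator is at least $1$ and $\beta_j\in[\tau/4,2\tau]$. Hence $|(\theta_j^+)^\perp|\leq(1-\beta_j\gamma)\rho_k+\beta_j(C\rho_k^3+\delta)$. For small $\rho$, this gives
\begin{equation}\label{eq:rho}
\rho_{k+1}\leq(1-\gamma\tau/8)\rho_k+2\tau\delta.
\end{equation}

\emph{Mass.} By~\eqref{eq:polar} and $\alpha_j\in[1/2,1]$,
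\begin{align*}
\frac{m_j^+}{m_j}&\leq\Big(1-\tau\lambda+\frac{\tau v_j}{\alpha_j}\Big)\big(1-\tau\lambda+\tau\alpha_jv_j+\tau|g_j|\big)\\
&\leq\Big(1-\frac{\tau D_k}{\alpha_j}\Big)(1-\tau\alpha_jD_k)+C\tau E_k.
\end{align*}
The last product equals $1-\tau\omega_jD_k$ with $\omega_j\in[1,3]$. Summing over $j$ gives $D_{k+1}\leq(1-\tau\omega\,mK(1))D_k+C\tau E_k$ for some $\omega\in[1,3]$. If $D_k<0$, the first term is negative. If $D_k\geq0$, then $mK(1)\geq V(1)-1/2\geq1/2$. In both cases,
\begin{equation}\label{eq:D}
(D_{k+1})_+\leq(1-\tau/2)(D_k)_++C\tau E_k.
\end{equation}
Let $S_k=\rho_k+\mu(D_k)_+$ for a small constant $\mu>0$ that does not depend on $\rho$. Then~\eqref{eq:rho} and~\eqref{eq:D} give $S_{k+1}\leq(1-\gamma'\tau_k)S_k+C\tau_k\delta$ for a constant $\gamma'>0$. So, for $k_1\leq i\leq k+1$,
\[
S_i\leq\bar S_i+C\delta,\qquad\text{where }\bar S_i=\rho\prod_{k_1\leq i'<i}(1-\gamma'\tau_{i'})\ \text{ satisfies }\ \sum_i\tau_i\bar S_i\leq\rho/\gamma'.
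\]
For small $c$ we get $S_{k+1}\leq2\rho$. Thus $\rho_{k+1}\leq2\rho$, and $mK(1)\leq V(1)+2\rho/\mu\leq\bar mK(1)$ at step $k+1$ if $\rho$ is small.

\emph{Signs.} By~\eqref{eq:polar},
\[
1-\alpha_j^+\leq(1-\alpha_j)\frac{1-\eta v_j}{1+\eta\alpha_jv_j}+C\tau E_k.
\]
The fraction is nonincreasing and $C\tau$-Lipschitz in $v_j$, and $v_j\geq\lambda/2-C(S_k+\delta)$. Therefore
\[
1-\alpha_j^+\leq(1-\tau\lambda/2)(1-\alpha_j)+C\tau(\bar S_k+\delta).
\]
Iterating from $k_1$ and using $\delta=c\lambda$, we get $1-\alpha_j^+\leq1/4+C\rho+Cc\leq1/2$. This proves~\eqref{eq:trap}.

By~\eqref{eq:trap}, $\|\hat f_k-m\sigma(x_1)\|\leq C\rho\leq d_*/2$. Together with Step 3, we have shown that if~\eqref{eq:err} holds before step $k$, then
\[
\|\hat f_k\|\leq C\qquad\text{and}\qquad\|\hat f_k-f^*\|\geq d_*/2.
\]

\paragraph{Step 5: Conclusion.}
By concentration on the sphere, the condition on the initialization fails with probability at most $2Ne^{-c^2d/2}$. Exact gradients satisfy~\eqref{eq:err}, so the first claim follows after decreasing $c$.

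For the second claim, fix a unit and a step, condition on the past, and suppose that $\|\hat f_k\|\leq C$. Write $b=b_k$. The errors in~\eqref{eq:err} are at most $Y/b$, where $Y=|\sum_{i\leq b}\Xi_i|$ and the $\Xi_i$ are independent centered copies of $(y-\hat f_k(x))\Sigma(\theta_j,x)$. Hypercontractivity gives
\[
\sup_{|e'|=1}\E[(e'^\top\Xi_i)^2]\leq C,\qquad(\E|\Xi_i|^n)^{1/n}\leq Cn^p\sqrt d\quad(n\geq2).
\]
So $\E Y\leq C\sqrt{bd}$, and the Orlicz norm $\Lambda=\big\|\max_i|\Xi_i|\big\|_{\psi_{1/p}}$ is at most $C\sqrt d(\log b)^p$. With $\varsigma^2=\sup_{|e'|=1}\sum_i\E[(e'^\top\Xi_i)^2]\leq Cb$, Adamczak's inequality~\cite[Theorem 4]{Ada} states that
\[
\P(Y\geq2\E Y+t)\leq\exp\Big(-\frac{t^2}{4\varsigma^2}\Big)+3\exp\Big(-\Big(\frac{t}{C\Lambda}\Big)^{1/p}\Big).
\]
Take $t=\sqrt{bd}$. If $b\geq Cd/\lambda^2$ with $C$ large, then $2\E Y+t\leq\delta b$. The right-hand side is at most $e^{-d/C}+3\exp(-b^{1/(2p)}/(C\log b))$, which is below $n_d^{-3}$ for $d\geq C$. A union bound over the at most $n_d$ units and $n_d$ steps, applied to the first failure of~\eqref{eq:err}, completes the proof. \qed

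\section{Proof of Proposition~\ref{prop:targets}}

Call a subspace $U\subsetneq\R^P$ an \emph{obstruction} if it contains $\ell$ and $\nabla V^*(u)\in U$ for all unit $u\in U$. Let $\Pi$ be the projection on $U^\perp$.

\paragraph{Item 1.} For $P=1$ the only candidate is $U=\{0\}$, and $\ell\neq0$. In degree at most $3$, the restriction of $\Pi\nabla V^*$ to an obstruction is the sum of a linear map and a homogeneous quadratic map. It vanishes on the unit sphere of $U$, so both terms vanish by parity. This contradicts the staircase property.

\paragraph{Item 2.} Here $V^*=\sum_{i=0}^Pc_iu_1\cdots u_i$ with all $c_i\neq0$, so an obstruction contains $e_1$. If it contains $e_1,\dots,e_i$ with $i<P$, evaluating $\nabla V^*$ at $(e_1+\dots+e_i)/\sqrt i$ shows that it contains $e_{i+1}$. Hence there is no obstruction.

\paragraph{Item 3.} Almost every target has $\E[f^*]\neq0$ and $\ell\neq0$. Fix $U$ of dimension $r\in[1,P-1]$. The polynomials $V^*$ for which $U$ is an obstruction form a linear space. In this space $\Pi\ell=0$, and the block $\Pi\nabla^2V^*(0)|_U$ is determined by the terms of higher degree. Its codimension is therefore at least $(r+1)(P-r)$, which exceeds the dimension $r(P-r)$ of the Grassmannian. The set of such pairs $(U,V^*)$ is semialgebraic, so its projection on $V^*$ has positive codimension.

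\paragraph{Item 4.} Choose $Q$ so that the new correlation polynomial is $\tilde V(u_0,u)=V^*(u)+c_0+n(u_0+u_0^2/2)$, with $c_0\neq-V^*(0)$. Suppose that it has an obstruction $U_n\subsetneq\R^{P+1}$ for arbitrarily large $n$. Then $U_n$ contains $\tilde\ell=(n,\ell)$, as well as
\[
\nabla\tilde V(\tilde\ell/|\tilde\ell|)-\tilde\ell=\big(n^2/|\tilde\ell|,\ O(1/n)\big).
\]
Hence $\operatorname{dist}(e_0,U_n)=O(n^{-2})$. For every unit vector $(u_0,u)\in U_n$, the vector $(n(1+u_0),\nabla V^*(u))$ lies in $U_n$, so $(0,\nabla V^*(u))$ is within $O(1/n)$ of $U_n$. Along a subsequence, $U_n$ converges to $\R e_0\oplus U$ with $U\subsetneq\R^P$. The unit sphere of this limit projects onto the unit ball of $U$. Thus $\nabla V^*(u)\in U$ on that ball, and on all of $U$ since $V^*$ is a polynomial. This contradicts the staircase property, so every large $n$ works. \qed

\end{document}
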